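# The VC Dimension of Sugeno Classifiers: Sharp Second-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the first two terms of the VC dimension of binary classifiers based on the Sugeno integral. For $m$ attributes, Abbaszadeh and Hüllermeier proved the lower bound $\binom{m}{\lfloor m/2\rfloor}$, which is of order $2^m/\sqrt m$. We show that, for real-valued attributes and monotone feature transformations, the VC dimension equals
$$\binom{m}{\lfloor m/2\rfloor}+m\log_2 m+O(m\log\log m).$$
More generally, on an ordinal scale with $q\ge3$ levels, the excess over the binomial coefficient is of order $m\log_2\min\{q,m\}$, and the leading constant tends to one as $q$ and $m$ grow. The lower bound rests on a voting scheme built from Hadamard matrices, and the upper bound on a stability property of set families with many antichains. We also treat $k$-maxitive capacities. For all $2\le k\le m/2$, the VC dimension exceeds $\binom mk$, and we determine the excess up to a logarithmic factor in general and up to a constant factor on every fixed ordinal scale.

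## 1 Introduction

Aggregation functions from multi-criteria decision making give rise to classifiers that are monotone and easy to interpret. Abbaszadeh and Hüllermeier [1] proposed such a model for ordinal data. Their *Sugeno classifier* transforms $m$ attributes into utilities, aggregates these by a Sugeno integral, and compares the result with a threshold. The transformation, the capacity of the integral, and the threshold are all parameters of the model.

How much data is needed to learn such a model is governed by its VC dimension. It is shown in [1] that this dimension grows at least like $2^m/\sqrt m$. The proof, which follows the analysis of the Choquet integral by Hüllermeier and Fallah Tehrani [6], shatters an antichain of
$$W=\binom{m}{\lfloor m/2\rfloor}$$
binary vectors. We know of no later improvement. An upper bound $(1+o(1))W$ can be obtained by a counting argument from Kleitman's estimate [8] for the number $\psi(m)$ of monotone Boolean functions. However, $\log_2\psi(m)-W$ is of order $2^{m/2}/\sqrt m$ by a theorem of Korshunov (see [7, Theorem 1.1]). This argument therefore leaves an exponentially large gap, and it does not tell whether the feature transformation contributes anything.

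In this paper, we narrow the gap to $O(m\log\log m)$. For real-valued attributes, it turns out that the transformation contributes $(1+o(1))\log_2m$ additional shattered points per attribute. We also determine how this contribution depends on the length of an ordinal scale.

Our lower bound uses an idea of Gillibert, Lachmann and Müllner [5], who showed that boxes on the $d$-dimensional torus have VC dimension $(1+o(1))d\log_2d$. From their work we take the arrangement of points in blocks along the diagonal, and the "extraction property" that assigns coordinates to blocks. Two further difficulties arise here. Each attribute offers a single cut point instead of an interval, and the capacity is already used up by the labels of the first $W$ points. We overcome both with a code that produces a voting margin at almost no loss of rate. The upper bound uses shadow estimates that are standard in the enumeration of antichains (cf. [7, Proposition 2.4]).

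The next section fixes notation. In Section 3, we define the hypothesis space and state the main theorem. Section 4 develops the construction behind the lower bound, Section 5 deals with capacities of low maxitivity, and Section 6 concludes. The proofs of the two theorems are completed in the appendix.

## 2 The Sugeno Integral

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The family of $k$-subsets of $[m]$ is the *layer* $\mathcal L_k$. It is a *middle layer* if $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$. An *up-set* is a family of subsets of $[m]$ that is closed under taking supersets. All implied constants are absolute.

### 2.1 Capacities and the Integral

A (normalized) capacity is an inclusion-monotone map $\mu:2^{[m]}\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu([m])=1$. The Sugeno integral of $u\in[0,1]^m$ is
$$S_\mu(u)=\bigvee_{A\subseteq[m]}\Big(\mu(A)\wedge\bigwedge_{i\in A}u_i\Big),\tag{1}$$
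where $\vee$ and $\wedge$ denote maximum and minimum.

### 2.2 The $k$-maxitive Case

A capacity is *$k$-maxitive* if every set with more than $k$ elements has a proper subset of the same capacity. The condition becomes weaker as $k$ grows, and is void for $k=m$.

## 3 Sugeno Classifiers and Their VC Dimension

Let $Q$ be a totally ordered scale with $q$ levels, where $q=\infty$ is allowed. Following [1], we consider classifiers on $Q^m$ of the form
$$h(x)=\mathbb I\Big(S_\mu\big(f_1(x_1),\dots,f_m(x_m)\big)\ge\beta\Big),\tag{2}$$
where $\mu$ is a capacity, $\beta\in[0,1]$, and each $f_i:Q\to[0,1]$ is monotone. Let $\mathcal H$ be the set of these classifiers, and let $\mathcal H_k$ be the subset obtained from $k$-maxitive capacities. A set of instances is *shattered* by a class if the class realizes all its labelings, and the VC dimension is the largest size of a shattered set.

We allow each $f_i$ to be non-decreasing or non-increasing, so that the directions of the attributes may be learned as in [1, Appendix B]. Our lower bounds use only non-decreasing transformations. Both theorems therefore also hold when the directions are prescribed. Throughout, we put
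$$s=\min\{q,m\}.$$
Our main result is the following (see Appendix A for the proof).

**Theorem 1.** *There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$, $3\le q\le\infty$, and $m/2<k\le m$,*
$$W+\max\Big\{\lfloor m/2\rfloor,\ m(\log s-10\log\log s-C)\Big\}\le \mathrm{VC}(\mathcal H_k)\le \mathrm{VC}(\mathcal H)\le W+m\log(3s\log s).$$
*In particular, for real-valued attributes,*
$$\mathrm{VC}(\mathcal H)=\binom m{\lfloor m/2\rfloor}+m\log m+O(m\log\log m).$$

For binary attributes with prescribed directions, every shattered set is an antichain, so the bound $W$ of [1] is exact by Sperner's theorem. Theorem 1 shows that a third level already changes this.

We work with a combinatorial description of (2). A *pattern map* is a map
$$\phi(x)=\{i\in[m]:x_i\in T_i\},$$
where each $T_i$ is an initial or final segment of $Q$, possibly empty or all of $Q$. For a vector of *cut points* $t\in Q^m$, we write $\phi_t(x)=\{i:x_i\ge t_i\}$. The next proposition is known. It is a form of [1, Proposition 1], and identifies Sugeno classifiers with noncompensatory sorting models [2].

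**Proposition 1.** *Every $h\in\mathcal H_k$ can be written as $h(x)=\mathbb I(\phi(x)\in\mathcal U)$, where $\phi$ is a pattern map and $\mathcal U$ is an up-set whose minimal members have size at most $k$. Conversely, if such an up-set contains $[m]$ but not $\emptyset$, then $x\mapsto\mathbb I(\phi_t(x)\in\mathcal U)$ belongs to $\mathcal H_k$ for every $t$.*

*Proof.* Put $\phi(x)=\{i:f_i(x_i)\ge\beta\}$ and $\mathcal U=\{A:\mu(A)\ge\beta\}$. By (1), $h(x)=1$ if and only if some subset of $\phi(x)$ lies in $\mathcal U$, that is, if and only if $\phi(x)\in\mathcal U$. By $k$-maxitivity, no set of size above $k$ is minimal in $\mathcal U$. For the converse, take $f_i(x_i)=\mathbb I(x_i\ge t_i)$, $\mu(A)=\mathbb I(A\in\mathcal U)$, and $\beta=1/2$. ∎

## 4 Storing Labels in the Feature Transformation

To shatter more than $W$ points, we keep the antichain of [1], whose labels determine $\mathcal U$ on a middle layer. We then use the cut points to move the pattern of each additional point just above or just below that layer, according to its label. In this section, labels are written as $\pm1$.

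### 4.1 Voting Schemes

A *$(G,R,\ell)$-scheme* consists of vectors $z^{(1)},\dots,z^{(R)}\in\{0,\dots,\ell\}^G$ and quotas $\theta_1,\dots,\theta_R\in\{0,\dots,G\}$ with the following property. For every $y\in\{\pm1\}^R$, there is $t\in[\ell]^G$ such that
$$\big|\{i\in[G]:z^{(j)}_i\ge t_i\}\big|=\theta_j+y_j\qquad\text{for all }j\in[R].\tag{3}$$
For example, the vector $(1,1)$ with quota $1$ is a $(2,1,2)$-scheme, as the choices $t=(1,1)$ and $t=(2,2)$ show.

**Lemma 1.** *If a $(G,R,\ell)$-scheme exists with $G\le\lfloor m/2\rfloor$ and $\ell+1\le q$, then $\mathrm{VC}(\mathcal H_k)\ge W+\lfloor m/G\rfloor R$ for all $k>m/2$.*

*Proof.* Put $\kappa=\lfloor m/2\rfloor$, and identify $\ell+1$ levels of $Q$ with $0,\dots,\ell$. For each $A\in\mathcal L_\kappa$, take the point $x^A$ with value $\ell$ on $A$ and $0$ elsewhere.

Choose $\lfloor m/G\rfloor$ disjoint groups of $G$ attributes. For each group $I$ and each $j\in[R]$, add a point that equals $z^{(j)}$ on $I$, has value $\ell$ on exactly $\kappa-\theta_j$ attributes outside $I$, and is $0$ elsewhere. This is possible because $0\le\kappa-\theta_j\le m-G$.

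Given labels for all these points, choose the cut points in each group according to (3), and set the remaining cut points to $1$. All cut points lie in $[\ell]$, so the value $\ell$ always reaches them and the value $0$ never does. Hence $\phi_t(x^A)=A$, and an additional point with label $y$ has a pattern of size $\kappa+y$.

Let $\mathcal U$ consist of all sets of size above $\kappa$ and of those $A\in\mathcal L_\kappa$ for which $x^A$ is positive. By Proposition 1, the resulting classifier lies in $\mathcal H_{\kappa+1}$, and it realizes the labels. Since the labels were arbitrary, the points are distinct and shattered. ∎

The two possible counts in (3) differ by two. Duplicating every attribute would be a simple way to create this margin, but would lose a factor of two in $R/G$. The next step avoids this loss.

### 4.2 Encoding a Block of Labels

We arrange $cb$ labels in a $c\times b$ matrix and represent them by slightly more than $c$ votes, each of which carries slightly more than $b$ bits. Choosing a balancing vector from a short list is in the spirit of Knuth's balanced codes [9].

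**Lemma 2.** *Let $b\ge1$ be an integer, $c\ge2$ a power of two, and $a\ge\sqrt{bc}$ an even integer. Put $p=c+a$. There are sets $\mathcal C_1,\dots,\mathcal C_p\subseteq\{\pm1\}^{c\times b}$, each of size at most $c2^b$, such that every $y\in\{\pm1\}^{c\times b}$ has a representation*
$$2y=v_1+\dots+v_p,\qquad v_i\in\mathcal C_i.$$

*Proof.* Let $\Sigma$ be the set of columns of a Sylvester–Hadamard matrix of order $c$. It consists of $c$ pairwise orthogonal vectors in $\{\pm1\}^c$. Let $e_i$ be the $i$th unit column vector. With $\sigma$ ranging over $\Sigma$ and $w$ over the row vectors in $\{\pm1\}^b$, define
$$\mathcal C_i=\{(2e_i-\sigma_i\sigma)w\}\quad(i\le c),\qquad \mathcal C_i=\{\sigma w\}\quad(c<i\le p).$$
The vector $2e_i-\sigma_i\sigma$ has entry $1$ in position $i$ and entries $\pm1$ elsewhere. Thus each $\mathcal C_i$ is a set of at most $c2^b$ sign matrices.

Let $y$ have rows $y_1,\dots,y_c$. By orthogonality, $\sum_{\sigma\in\Sigma}\|\sigma^\top y\|_2^2=c^2b$, so some $\sigma$ satisfies $\|\sigma^\top y\|_2^2\le cb$. Each entry of $\sigma^\top y$ is then an even integer of absolute value at most $a$, and hence a sum of $a$ signs. We can therefore write $\sigma^\top y=w_1+\dots+w_a$ with $w_j\in\{\pm1\}^b$.

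Put $v_i=(2e_i-\sigma_i\sigma)y_i$ for $i\le c$, and $v_{c+j}=\sigma w_j$ for $j\le a$. Then
$$\sum_{i=1}^pv_i=2y-\sigma\sigma^\top y+\sigma\sigma^\top y=2y.\qquad∎$$

### 4.3 Assigning Attributes to Blocks

Each attribute will hold one prepared vote for each of $n$ blocks of points, and its cut point will select the block on which it votes. The votes that are needed must come from distinct attributes. This is the extraction property of [5, Definition 4.1]. The following is a variant of [5, Lemma 4.4], proved by the same method.

**Lemma 3.** *Let $\mathcal C$ be a nonempty set of size at most $L$, and let $n,N$ be positive integers with $N-n\ge L\ln(2nLN)$. There is an $n\times N$ array $M$ with entries in $\mathcal C$ such that, for all $v_1,\dots,v_n\in\mathcal C$, some injection $\pi:[n]\to[N]$ satisfies $M_{j,\pi(j)}=v_j$ for every $j$.*

*Proof.* Choose the entries independently and uniformly. Suppose the property fails. By Hall's marriage theorem, there are $d\in[n]$, a set of $d$ rows, a symbol for each of these rows, and a set of $d-1$ columns, such that none of these rows contains its symbol outside these columns. The probability of this event is at most
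$$\sum_{d=1}^n(nLN)^d(1-1/L)^{d(N-n)}\le\sum_{d=1}^n2^{-d}<1.\qquad∎$$

**Proposition 2.** *Let $b,c,p$ be as in Lemma 2, put $L=c2^b$, and let $n,N$ be as in Lemma 3. Then a $(pN,\ ncb,\ n+1)$-scheme exists.*

*Proof.* For $i\in[p]$, let $M^i$ be the array given by Lemma 3 for $\mathcal C_i$. Its entries are sign matrices, whose positions we denote by $\omega\in[c]\times[b]$. Index the attributes by $(i,\nu)\in[p]\times[N]$ and the vectors by $(j,\omega)$ with $j\in[n]$. Define
$$z^{(j,\omega)}_{(i,\nu)}=\begin{cases}j&\text{if }M^i_{j,\nu}(\omega)=+1,\\ j-1&\text{otherwise,}\end{cases}\qquad\theta_{(j,\omega)}=p(j-1)+\frac p2 .$$
The quotas are integers between $0$ and $pN$.

A labeling consists of matrices $y^1,\dots,y^n\in\{\pm1\}^{c\times b}$. Write $2y^j=\sum_iv^j_i$ as in Lemma 2. For each $i$, choose an injection $\pi_i$ with $M^i_{j,\pi_i(j)}=v_i^j$ for all $j$. Give attribute $(i,\pi_i(j))$ the cut point $j$, and give all other attributes the cut point $n+1$.

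Consider the vector $z^{(j,\omega)}$. It reaches all $p(j-1)$ cut points that are smaller than $j$, and none that is larger than $j$. Among the $p$ cut points equal to $j$, it reaches those with $v_i^j(\omega)=+1$, and there are $p/2+y^j(\omega)$ of these. This proves (3). ∎

## 5 Capacities of Low Maxitivity

In [1], the degree of maxitivity is used for regularization. By Theorem 1, a value $k>m/2$ changes neither of the two leading terms of the VC dimension for real-valued attributes. For smaller $k$, we have the following bounds.

**Theorem 2.** *There is an absolute constant $m_0$ such that, for all $m\ge m_0$, $3\le q\le\infty$, and $2\le k\le m/2$,*
$$\binom mk+(k-1)\Big\lfloor\frac mk\Big\rfloor\le\mathrm{VC}(\mathcal H_k)\le\binom mk+7m\log s .$$

*Proof.* The upper bound is proved in Appendix B. For the lower bound, use three levels $0<1<2$, and choose $\lfloor m/k\rfloor$ disjoint $k$-sets $K_j$. For each other $A\in\mathcal L_k$, take the point with value $2$ on $A$ and $0$ elsewhere. For each $j$ and $i\in K_j$, add the point $x^{(i)}$ with value $1$ at $i$, value $2$ on $K_j\setminus\{i\}$, and $0$ elsewhere. This gives the stated number of points.

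Given a labeling, put $t_i=2$ if $x^{(i)}$ is negative, and set all other cut points to $1$. The point belonging to $A$ has pattern $A$. The pattern of $x^{(i)}$ is $K_j$ if the point is positive, and has size $k-1$ otherwise. Hence the up-set generated by all $K_j$ and all positively labeled $A$ realizes the labeling. ∎

Since $(k-1)\lfloor m/k\rfloor\ge m/4$, the VC dimension on any fixed finite scale with at least three levels is $\binom mk+\Theta(m)$, uniformly in $2\le k\le m/2$.

## 6 Conclusion

We have shown that the capacity of a Sugeno classifier accounts for $\binom m{\lfloor m/2\rfloor}$ shattered points, and that the feature transformation adds $(1+o(1))\,m\log\min\{q,m\}$ more as $q$ and $m$ grow. Several questions remain open:

- The bounds of Theorem 1 differ by $O(m\log\log s)$, and we do not know the third term.
- For $k\le m/2$ and real-valued attributes, Theorem 2 determines the excess over $\binom mk$ only up to a factor $O(\log m)$.
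- Our estimates are asymptotic, and we have not optimized $m_0$. Exact values for the small numbers of attributes that occur in applications would be of interest.

## Appendix A: Proof of Theorem 1

Throughout both appendices, $m$ is larger than a suitable absolute constant.

### A.1 The Lower Bound

Lemma 1 and the $(2,1,2)$-scheme give the bound $W+\lfloor m/2\rfloor$. For the other bound, we may assume that $s$ exceeds a large absolute constant, since smaller values are covered by increasing $C$.

Put $\lambda=\log s$. Let $c$ be the power of two with $\lambda^3\le c<2\lambda^3$, let $b=\lfloor\lambda-10\log\lambda\rfloor$, and let $a$ be the least even integer with $a\ge\sqrt{bc}$. Since $\sqrt{bc}\le c/\lambda$, we have
$$p=c+a=c\,(1+O(1/\lambda)),\qquad L=c2^b\le 2s/\lambda^7 .$$
Take $n=\lfloor s/\lambda^5\rfloor$ and $N=n+\lceil3\lambda L\rceil$. Then $N=n(1+O(1/\lambda))$. Moreover, $2nLN\le s^3$, so $N-n\ge L\ln(2nLN)$.

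Proposition 2 yields a scheme with $G=pN=O(s/\lambda^2)$, $R=ncb$, and $\ell=n+1$. For large $s$, we have $G\le\lfloor m/2\rfloor$ and $\ell+1\le s\le q$. By Lemma 1,
$$\mathrm{VC}(\mathcal H_k)-W\ge(m-G)\,\frac cp\,\frac nN\,b\ge m\,(1-O(1/\lambda))\,b\ge m(\lambda-10\log\lambda-C).$$

### A.2 Counting Traces and Pattern Maps

We use four classical results.

- *Dilworth's theorem* [4]. A finite poset whose largest antichain has size $w$ can be partitioned into $w$ chains.
- *The LYM inequality* [11]. Every antichain $\mathcal A\subseteq2^{[m]}$ satisfies $\sum_{A\in\mathcal A}\binom m{|A|}^{-1}\le1$.
- *Symmetric chains* [3]. The lattice $2^{[m]}$ can be partitioned into chains, each consisting of sets of sizes $j,j+1,\dots,m-j$ for some $j$.
- *The Kruskal–Katona theorem in Lovász's form* [10, Problem 13.31]. Let $\mathcal F\subseteq\mathcal L_{j+1}$ have $\binom x{j+1}$ members, with real $x\ge j+1$. Then its shadow, the family of $j$-sets contained in a member of $\mathcal F$, has at least $\binom xj=\frac{j+1}{x-j}|\mathcal F|$ members.

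For $\mathcal P\subseteq2^{[m]}$, let $\tau(\mathcal P)$ be the number of *traces* $\mathcal U\cap\mathcal P$ of up-sets $\mathcal U$. Passing to minimal members shows that $\tau(\mathcal P)$ is also the number of antichains in $\mathcal P$.

**Lemma 4.** *If $|\mathcal P|\le V+m^2$ and $\tau(\mathcal P)\ge2^{V-m^2}$, then $\mathcal P$ contains an antichain $\mathcal A$ with $|\mathcal P\setminus\mathcal A|\le5m^2$ and $|\mathcal A|\ge V-6m^2$.*

*Proof.* Let $\mathcal A$ be a largest antichain, and partition $\mathcal P$ into $|\mathcal A|$ chains. A chain with $j\ge1$ members has $j+1\le2^j(3/4)^{j-1}$ traces. Hence
$$\tau(\mathcal P)\le2^{|\mathcal P|}(3/4)^{|\mathcal P\setminus\mathcal A|},$$
which gives $|\mathcal P\setminus\mathcal A|\le2m^2/\log(4/3)\le5m^2$. The second claim follows from $|\mathcal P|\ge\log\tau(\mathcal P)\ge V-m^2$. ∎

**Lemma 5.** *If $|\mathcal P|\le W+m^2$ and $\tau(\mathcal P)\ge2^{W-m^2}$, then $|\mathcal P\setminus\mathcal L_k|\le m^5$ for some middle layer $\mathcal L_k$.*

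*Proof.* Take $\mathcal A$ from Lemma 4, and let $g$ be the number of its members outside the middle layers. Every non-middle layer has size at most $W/(1+2/m)$. The LYM inequality gives $|\mathcal A|+2g/m\le W$, so $g\le3m^3$. This settles the case of even $m$.

Let $m=2j+1$ and $\mathcal A_i=\mathcal A\cap\mathcal L_i$. Replacing all sets by their complements if necessary, we may assume $|\mathcal A_{j+1}|\le W/2$. Observe that
$$\binom{2j+1/2}{j+1}=W\prod_{i=j+1}^{2j+1}\Big(1-\frac1{2i}\Big)\ge \frac W2 .$$
By the Kruskal–Katona theorem, the shadow of $\mathcal A_{j+1}$ thus has at least $\frac{j+1}{j+1/2}|\mathcal A_{j+1}|=(1+1/m)|\mathcal A_{j+1}|$ members. It is disjoint from $\mathcal A_j$, so
$$|\mathcal A_{j+1}|/m\le W-|\mathcal A_j|-|\mathcal A_{j+1}|\le6m^2+3m^3 .$$
Therefore $|\mathcal P\setminus\mathcal L_j|=O(m^4)$. ∎

The next lemma shows that a family close to a layer loses a constant factor in its number of traces for each set of the layer that it misses.

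**Lemma 6.** *Suppose that $\mathcal L_k$ is a middle layer, or that $k\le m/2$ and all members of $\mathcal P$ have size at most $k$. If $|\mathcal P\setminus\mathcal L_k|\le m^5$ and $d=|\mathcal L_k\setminus\mathcal P|$, then*
$$\tau(\mathcal P)\le2^{\binom mk+1-d/2}.$$

*Proof.* For an antichain $\mathcal S$ of at most $m^5$ sets outside $\mathcal L_k$, let $\Gamma(\mathcal S)$ be the family of $k$-sets comparable with a member of $\mathcal S$. We first establish
$$|\Gamma(\mathcal S)|\ge m|\mathcal S|/14\tag{4}$$
whenever $k\ge\lfloor m/2\rfloor$ and all members of $\mathcal S$ have size above $k$. We may assume $\mathcal S\neq\emptyset$. Since $k+1\ge m/2$, the symmetric chain through a member of $\mathcal S$ contains a $(k+1)$-subset of that member. Different members lie on different chains, so we obtain $|\mathcal S|=\binom x{k+1}$ distinct sets of size $k+1$. Their shadow lies in $\Gamma(\mathcal S)$. As $\binom{k+7}{k+1}=\binom{k+7}6>m^5$, we have $x<k+7$, and the Kruskal–Katona theorem gives (4).

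By complementation, (4) also holds whenever $k\le\lceil m/2\rceil$ and all members of $\mathcal S$ have size below $k$. For a middle layer, we can split $\mathcal S$ into its upper and lower parts and add the two estimates, because no $k$-set lies between two members of an antichain. Under either hypothesis of the lemma, (4) therefore holds for all antichains $\mathcal S\subseteq\mathcal P\setminus\mathcal L_k$.

An antichain in $\mathcal P$ consists of such an $\mathcal S$ and a subfamily of $(\mathcal P\cap\mathcal L_k)\setminus\Gamma(\mathcal S)$. Bounding a maximum from below by an average, we obtain
$$\tau(\mathcal P)\le\sum_{\mathcal S}2^{\binom mk-\max\{d,|\Gamma(\mathcal S)|\}}\le2^{\binom mk-d/2}\sum_{\mathcal S}2^{-m|\mathcal S|/28}\le2^{\binom mk-d/2}\big(1+2^{-m/28}\big)^{m^5}.$$
The last factor is at most $2$. ∎

When counting pattern maps on a set $X$ of instances, we identify maps that agree on $X$.

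**Lemma 7.** *Let $k\in[m]$ and $|X|=\binom mk+r$ with $0\le r\le m^2$.*

*(a) There are at most $\min\{(2q)^m,2^{m^2}\}$ pattern maps on $X$.*

*(b) For every integer $d\ge0$, at most $(2(r+2d+1))^m$ of them satisfy $|\mathcal L_k\setminus\phi(X)|\le d$.*

*Proof.* A pattern map is determined by the sets $X_i=\{x\in X:i\in\phi(x)\}$. The candidates for $X_i$ form two chains, one for each direction, and both chains contain $\emptyset$ and $X$. If attribute $i$ takes $g$ values on $X$, there are thus at most $2g$ candidates. Since $g\le q$ and $g\le|X|\le2^{m-1}$, part (a) follows.

For (b), choose one preimage in $X$ of each member of $\mathcal L_k\cap\phi(X)$. Between $\binom{m-1}{k-1}-d$ and $\binom{m-1}{k-1}$ of the chosen points lie in $X_i$, and at most $r+d$ points are not chosen. Hence $|X_i|$ lies in a fixed range of $r+2d+1$ integers. There are at most two candidates of each size. ∎

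### A.3 The Upper Bound

Put $r=\lceil m\log(3s\log s)\rceil\le m^2$. It suffices to show that no set $X$ of $W+r$ instances is shattered by $\mathcal H$. If $X$ is shattered, Proposition 1 gives
$$2^{W+r}\le\sum_\phi\tau(\phi(X)),\tag{5}$$
where the sum runs over the pattern maps on $X$.

Call $\phi$ *rich* if $\tau(\phi(X))\ge2^{W-m^2}$. By Lemmas 5 and 6, every rich map has a middle layer $\mathcal L_k$ such that
$$\tau(\phi(X))\le2^{W+1-d/2},\qquad d=|\mathcal L_k\setminus\phi(X)|.\tag{6}$$
We distinguish two cases.

1. Let $q\le m$, so that $s=q$. Every term of (5) is at most $2^{W+1}$. Lemma 7(a) gives $2^r\le2(2s)^m<(3s)^m\le2^r$, a contradiction.

2. Let $q>m$, so that $s=m$. By Lemma 7(a), the maps that are not rich contribute at most $2^W$ to (5). Group the rich maps by their middle layer, for which there are at most two choices, and by $d$. Then (6) and Lemma 7(b) give
$$2^r\le1+4\sum_{d\ge0}\big(2(r+2d+1)\big)^m2^{-d/2}.$$
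Since $r/m\to\infty$, we have $\big(1+\frac{2d}{r+1}\big)^m\le e^{2dm/r}\le2^{d/4}$ for all $d\ge0$. Using also $r=(1+o(1))m\log m$, we obtain
$$2^r\le1+4(2r+2)^m\sum_{d\ge0}2^{-d/4}\le27\,(2r+2)^m\le27\,\big(\tfrac52\,m\log m\big)^m .$$
This contradicts $2^r\ge(3m\log m)^m$.

Theorem 1 follows. ∎

## Appendix B: The Upper Bound in Theorem 2

Let $2\le k\le m/2$ and $V=\binom mk$. Let $\tau_k(\mathcal P)\le\tau(\mathcal P)$ be the number of traces on $\mathcal P$ of up-sets whose minimal members have size at most $k$. A set of size at least $k$ belongs to such an up-set if and only if one of its $k$-subsets does.

**Lemma 8.** *If $|\mathcal P|\le V+m^2$ and $\tau_k(\mathcal P)\ge2^{V-m^2}$, then $\tau_k(\mathcal P)\le2^{V+1}$ and $|\mathcal L_k\setminus\mathcal P|\le m^6$.*

*Proof.* Take $\mathcal A$ from Lemma 4. Let $\mathcal A^-$ consist of its members of size below $k$, and put $\mathcal B=\mathcal A\setminus\mathcal A^-$.

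*Sets below the layer.* Let $\Gamma$ be the family of $k$-sets containing a member of $\mathcal A^-$. The LYM inequality for the antichain $\mathcal A^-\cup(\mathcal L_k\setminus\Gamma)$ gives
$$|\Gamma|\ge\frac{m-k+1}k\,|\mathcal A^-|\ge(1+2/m)|\mathcal A^-| .$$
No member of $\Gamma$ is contained in a member of $\mathcal B$, so $\tau_k(\mathcal B)\le2^{V-|\Gamma|}$. Consequently,
$$V-m^2\le|\mathcal P\setminus\mathcal B|+\log\tau_k(\mathcal B)\le5m^2+|\mathcal A^-|+V-|\Gamma| .\tag{7}$$
It follows that $|\mathcal A^-|\le3m^3$ and $|\mathcal P\setminus\mathcal B|=O(m^3)$.

In particular, the family $\mathcal P^-$ of members of $\mathcal P$ of size below $k$ has $O(m^3)$ members. For the up-sets in question, the trace on $\mathcal P^-\cup\mathcal L_k$ determines the trace on $\mathcal P$. Lemma 6 therefore gives $\tau_k(\mathcal P)\le\tau(\mathcal P^-\cup\mathcal L_k)\le2^{V+1}$.

*Sets above the layer.* For each trace counted by $\tau_k(\mathcal B)$, fix one up-set that induces it and has minimal members of size at most $k$. Draw $\mathcal U$ uniformly from these, and put
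$$Y=(\mathbb I(B\in\mathcal U))_{B\in\mathcal B},\qquad Z=(\mathbb I(A\in\mathcal U))_{A\in\mathcal L_k}.$$
Define the *deficit* of a random binary vector as its length minus its Shannon entropy in bits. Deficits are nonnegative. By subadditivity of entropy, the deficits of disjoint subvectors add up to at most the deficit of the whole vector. The entropy of $Y$ is $\log\tau_k(\mathcal B)\ge V-O(m^3)$ by (7), and $Z$ determines $Y$. So both $Y$ and $Z$ have deficit $O(m^3)$.

Form a bipartite graph on disjoint copies of $\mathcal L_k$ and $\mathcal B$, joining $A$ to $B$ if $A\subseteq B$. Along an edge, $Z_A\le Y_B$. For a path on three vertices, of the form $A,B,A'$ or $B,A,B'$, we have respectively
$$\mathbf P(Y_B=0)\le\mathbf P(Z_A=Z_{A'}=0)\qquad\text{or}\qquad\mathbf P(Z_A=1)\le\mathbf P(Y_B=Y_{B'}=1).$$
In both cases, either the middle bit has a value of probability at most $3/8$, or the pair of end bits has a value of probability at least $3/8$. One of these two subvectors therefore has a deficit of at least a positive absolute constant.

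A maximal collection of vertex-disjoint three-vertex paths thus has $O(m^3)$ members. Delete their vertices, and let $\mathcal D$ be the family of deleted vertices on the side $\mathcal L_k$. Then $|\mathcal D|=O(m^3)$, and the remaining graph has maximum degree at most one. We bound two kinds of remaining vertices $B\in\mathcal B$.

- If $B$ is isolated, then $Y_B$ is determined by $(Z_A)_{A\in\mathcal D}$. The subvector of $Y$ formed by these bits has entropy at most $|\mathcal D|$ and deficit $O(m^3)$. So there are $O(m^3)$ isolated vertices $B$.
- Suppose that $|B|>k$ and that $B$ has a remaining neighbor $A$. Exchanging an element of $A$ for an element of $B\setminus A$ gives another $k$-subset of $B$, which must lie in $\mathcal D$. There are thus at most $m^2|\mathcal D|=O(m^5)$ possibilities for $A$, and $A$ determines $B$.

Hence all but $O(m^5)$ members of $\mathcal B$ have size exactly $k$. Since $|\mathcal B|\ge V-O(m^3)$, we conclude that $|\mathcal L_k\setminus\mathcal P|=O(m^5)$. ∎

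Now put $r=\lceil7m\log s\rceil\le m^2$, and suppose that $\mathcal H_k$ shatters a set $X$ of $V+r$ instances. By Proposition 1,
$$2^{V+r}\le\sum_\phi\tau_k(\phi(X)),$$
and by Lemma 8 every term is at most $2^{V+1}$.

If $q\le m$, Lemma 7(a) gives $2^r\le2(2s)^m<s^{7m}$.

If $q>m$, the terms smaller than $2^{V-m^2}$ contribute at most $2^V$ in total. For all other terms, Lemma 8 allows us to apply Lemma 7(b) with $d=m^6$. This gives $2^r\le1+2(5m^6)^m<m^{7m}$.

Both conclusions contradict the choice of $r$. Hence $\mathrm{VC}(\mathcal H_k)\le V+r-1\le V+7m\log s$. ∎
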